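\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\src}{\mathcal{S}}
\newcommand{\cat}{\mathsf{cat}}
\newcommand{\comb}{\mathrm{comb}}

\begin{document}

\title{The Optimal Worst-Case Redundancy for\\ Strongly Dominated Tree Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hucke and Lohrey obtained worst-case redundancy $O(\log\log n/\log n)$ for leaf-centric and depth-centric binary tree sources with the strong domination property, and asked whether $O(1/\log n)$ is possible. We determine the optimal redundancy, including its leading constant. If the dominating function has mass $O(j^c)$ on trees and contexts of size $j$, where $c\ge1$, the optimum is $(6c+4+o(1))\log\log n/\log n$. One linear-time encoder attains this bound for all $c\geq 1$, and no encoder does better on all such sources. Our encoder remains universal when the mass is only subexponential. For the subclass of monotone sources, a second encoder has redundancy $O(n^{-1/3}\log n)$.
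\end{abstract}

\section{Introduction}

A universal code has to compress the output of every source from a given class almost as well as a code designed for that source. Its worst-case redundancy is the largest excess of the code length over the self-information, divided by the size of the input. For strings, Kieffer and Yang \cite{KY00} showed that a small context-free grammar for the input yields a code with worst-case redundancy $O(\log\log n/\log n)$ for every finite state source. They later reduced this to $O(1/\log n)$ \cite{KY02}.

Zhang, Yang, and Kieffer \cite{ZYK14} carried the grammar-based approach over to binary trees. A source now provides a distribution on the trees of each size (a leaf-centric source) or of each depth (a depth-centric source). Their code is based on the minimal directed acyclic graph of the tree. Its average redundancy tends to zero if the source satisfies a domination condition and this graph is small on average. Hucke and Lohrey \cite{HL17} used tree straight-line programs instead; see also the journal version \cite{GHLS19} with Ganardi and Seelbach Benkner. Their only assumption is the \emph{strong domination property}: the probabilities are bounded by a submultiplicative function $\lambda$ whose \emph{mass}, that is, its sum over all trees and contexts of size $j$, is $O(j^c)$. We call $c$ the \emph{exponent}. Under this assumption they proved the bound $O(\log\log n/\log n)$ on the worst-case redundancy, and they asked whether it can be lowered to $O(1/\log n)$, as for strings. Munro, Nicholson, Seelbach Benkner, and Wild \cite{MNSW21} reached the rate $O(\log\log n/\log n)$ for many families of tree sources with a code that also supports fast queries, and a term of the same order appears in the empirical entropy bounds of \cite{HLS19}. For strings, Ga\'nczorz \cite{Gan18} proved lower bounds on the additive terms in entropy bounds for parsing-based compressors. We are not aware of an earlier matching lower bound for strongly dominated tree sources.

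Our main result is that for every exponent $c\ge 1$ the optimal worst-case redundancy is
\begin{equation}\label{eq-main}
(6c+4+o(1))\cdot\frac{\log_2\log_2 n}{\log_2 n},
\end{equation}
both for leaf-centric and for depth-centric sources. (Leaf-centric sources with exponent below $1$ do not exist.) In Section~\ref{sec-upper} we give a linear-time encoder that attains \eqref{eq-main} without knowing $c$. Like the code of \cite{MNSW21}, which builds on the tree covering of \cite{FM14}, it cuts the tree into pieces of logarithmic size and encodes them according to their frequencies. The comparison with $\lambda$ through Shannon's inequality follows \cite{ZYK14,HL17}. The optimal constant comes from counting and charging tree pieces and context pieces separately. The encoder also needs less than the strong domination property: it is universal as soon as the mass is subexponential.

The matching lower bound in Section~\ref{sec-lower} is the main technical contribution. For every encoder, computable or not, we construct a single source with exponent $c$ on which the redundancy is at least \eqref{eq-main} for all large $n$. So the question from \cite{HL17} has a negative answer. The trees that witness this bound have very small probability. We therefore give a second construction, with exponent $4$, in which even the average redundancy is $\Omega(\log\log n/\log n)$ for infinitely many $n$. It also shows that our encoder has the optimal order of redundancy under a wide range of larger mass bounds.

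Finally, Section~\ref{sec-monotone} deals with the monotone sources, for which the strong domination property was verified in \cite{HL17}. They are much easier than the class as a whole: for them we lower the bound $O(\log\log n/\log n)$ of \cite{HL17,MNSW21} to $O(n^{-1/3}\log n)$.

\section{Preliminaries}

We fix our notation for trees and sources (Section~\ref{sec-trees}) and for domination (Section~\ref{sec-dom}), mostly following \cite{HL17}. The set $\N$ contains $0$, and all logarithms have base $2$. We use Kraft's inequality and other basic facts from \cite{CT06}. In particular, let $u_1,\dots,u_p$ be a sequence in which the element $u$ occurs $n_u$ times, and let $\mu$ be a positive function whose sum over the distinct elements of the sequence is at most $1$. Then Shannon's inequality says that
\begin{equation}\label{eq-shannon}
\sum_{i=1}^p\log (p/n_{u_i})\le\sum_{i=1}^p-\log\mu(u_i).
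\end{equation}

\subsection{Trees, sources, and redundancy}\label{sec-trees}

The set $\T$ of \emph{binary trees} consists of the terms over a binary symbol $f$ and a constant $a$. Replacing one leaf of a tree by the parameter $x$ gives a \emph{context}, and $\C$ is the set of contexts. The \emph{size} $|u|$ of a tree or context is its number of $a$-leaves, and $d(t)$ is the depth of the tree $t$, where $d(a)=0$. A \emph{pattern} is a tree or a context other than $x$. We write $\T_j$ and $\C_j$ for the sets of trees and contexts of size $j$. Trees are counted by the Catalan numbers, so for $j\ge1$ both sets have at most $4^j$ elements, and
\begin{equation}\label{eq-catalan}
|\T_j|=\Theta(4^jj^{-3/2}),\qquad |\C_j|=(j+1)|\T_{j+1}|=\Theta(4^jj^{-1/2}).
\end{equation}
Substituting $t$ for $x$ in the context $s$ gives $s(t)$. The subtree of $t$ at the node $v$ is $t[v]$. If $v'$ is a proper descendant of $v$, then $t[v,v']$ is the context obtained from $t[v]$ by replacing the subtree at $v'$ by $x$. We use the abbreviations
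\[
\langle t_1\rangle=t_1,\qquad \langle t_1,\dots,t_q\rangle=f(\langle t_1,\dots,t_{q-1}\rangle,t_q).
\]
A \emph{comb} is a tree $\langle a,\dots,a\rangle$.

A \emph{tree source} $\src=((\F_i)_{i\in\N},P)$ consists of a partition of $\T$ into sets $\F_i$ and a mapping $P:\T\to[0,1]$ that sums to $1$ on each $\F_i$. Throughout the paper, a source is either \emph{leaf-centric}, meaning $\F_i=\T_{i+1}$, or \emph{depth-centric}, meaning $\F_i=\{t\mid d(t)=i\}$. In both cases all trees in $\F_i$ have size at least $i+1$, and $\F_i$ contains the comb of size $i+1$.

A \emph{tree encoder} is an injective mapping $E:\T\to\{0,1\}^*$ with a prefix-free range. Its \emph{worst-case redundancy} and its \emph{average redundancy} are
\begin{align*}
R(E,\src,i)&=\max_{t\in\F_i,\,P(t)>0}\frac{|E(t)|+\log P(t)}{|t|},\\
\overline R(E,\src,i)&=\sum_{t\in\F_i,\,P(t)>0}P(t)\cdot\frac{|E(t)|+\log P(t)}{|t|}.
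\end{align*}
Clearly $\overline R\le R$. Running times refer to a RAM with logarithmic word length.

\subsection{Domination}\label{sec-dom}

A mapping $\lambda:\T\cup\C\to\mathbb R_{\ge0}$ is \emph{submultiplicative} if
\begin{itemize}
\item $\lambda(f(s,t))\le\lambda(s)\lambda(t)$ for all $s,t\in\T$, and
\item $\lambda(s(t))\le\lambda(s)\lambda(t)$ for all $s\in\C$ and $t\in\T$.
\end{itemize}
Its \emph{mass} at size $j\ge1$ is $M_\lambda(j)=\sum_{u\in\T_j\cup\C_j}\lambda(u)$. We say that $\lambda$ \emph{dominates} a source if $\lambda$ is positive and submultiplicative and $\lambda(t)\ge P(t)$ for all $t\in\T$. The source has \emph{exponent} $c$, with constant $K$, if it is dominated by some $\lambda$ with $M_\lambda(j)\le Kj^c$ for all $j\ge1$. The \emph{strong domination property} of \cite{HL17} says precisely that the source has some exponent; our $K$ and $c$ are called $c_1$ and $c_2$ there.

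Trees can carry only a small part of the permitted mass:

\begin{lemma}\label{lem-treemass}
If $\lambda$ is submultiplicative and $j\ge1$, then
\[
(j+1)\sum_{t\in\T_{j+1}}\lambda(t)\le\lambda(a)\cdot M_\lambda(j).
\]
\end{lemma}

\begin{proof}
Each $t\in\T_{j+1}$ equals $s(a)$ for exactly $j+1$ contexts $s\in\C_j$. Sum the inequality $\lambda(s(a))\le\lambda(s)\lambda(a)$ over $\C_j$.
\end{proof}

If $\lambda$ dominates a leaf-centric source, the sum on the left is at least $1$. Hence every exponent of such a source is at least $1$.

To describe larger masses, call $g:[1,\infty)\to\mathbb R_{>0}$ a \emph{gauge} if $g(y)$ is nondecreasing, $g(y)/y$ is nonincreasing, $g(y)\le y$, and $g(y)=\Omega(\log y)$. Examples are $\log(y+1)$ and $y^\alpha$ for $0<\alpha\le1$.

\section{An encoder with optimal redundancy}\label{sec-upper}

In this section we prove the upper bound. We first cut a tree into small pieces and then encode the pieces.

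\subsection{Cutting a tree into pieces}

A \emph{$k$-decomposition} of a tree $t$ is an expression with value $t$ that is built from the binary operation $f$, trees of size at most $k$ (used as constants), and contexts of size between $1$ and $k$ (used as unary operations). These trees and contexts, counted with multiplicity, are its \emph{pieces}. Their sizes sum to $|t|$. With one nonterminal for each distinct piece, a $k$-decomposition becomes a tree straight-line program. By induction on the expression, every submultiplicative $\lambda$ satisfies
\begin{equation}\label{eq-product}
\lambda(t)\le\prod_{u\text{ piece}}\lambda(u).
\end{equation}
The greedy procedure in the next proof is a standard way to obtain $O(n/k)$ pieces, see for instance \cite[Section~3.1]{GKMW17}. We need the constants.

\begin{lemma}\label{lem-cut}
Let $t\in\T_n$ and $1\le k<n$. In linear time one can compute a $k$-decomposition of $t$ with $p\le n/k$ tree pieces and $q\le 2n/k$ context pieces.
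\end{lemma}

\begin{proof}
Call a node $v$ \emph{heavy} if $|t[v]|>k$, and let $p$ be the number of heavy nodes without a heavy child. Their subtrees are disjoint, so $p\le n/k$. Exactly $p-1$ nodes have two heavy children. We call them \emph{forks}; they become the operations $f$ of the expression. The remaining heavy nodes form maximal downward paths, called \emph{chains}. Exactly $p$ chains end in a node without a heavy child, and we call these \emph{final}. Every other chain ends in the parent of a fork, so there are at most $p-1$ other chains.

For a node $v$ on a chain, let $v'$ be a child with a largest subtree. The other child is not heavy, so $1\le|t[v,v']|\le k$. We go through each chain from the bottom and compose these contexts, starting a new piece whenever the size would exceed $k$. Two consecutive context pieces then have total size greater than $k$. If the chain is final and ends in $v$, we also make $t[v']$ a tree piece. Its size lies in $(k/2,k]$, and together with the lowest context piece of the chain it has size greater than $k$. This gives a $k$-decomposition with $p$ tree pieces in linear time.

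Consider a chain with $y$ context pieces. Pairing consecutive pieces shows that their total size is at least $(y-1)k/2$. For a final chain, the total size including the tree piece is at least $(y+1)k/2$. Indeed, for odd $y$ we pair all $y+1$ pieces, and for even $y$ we pair the context pieces and use that the tree piece has size greater than $k/2$. Summing over all chains gives $n\ge(q+p-(p-1))k/2$.
\end{proof}

\subsection{Binary coding of the pieces}

We now define the encoder $E_*$. Let $t\in\T_n$. The code word starts with a self-delimiting encoding of $n$ of length $O(\log (n+1))$. If $n=1$, this is all. Otherwise we apply Lemma~\ref{lem-cut} with
\begin{equation}\label{eq-k}
k=\max\{1,\lfloor\tfrac12\log n-\log\log n\rfloor\}
\end{equation}
and append three words:
\begin{itemize}
\item $\beta_1$ lists the $2p+q-1$ symbols of the expression in preorder. It uses two bits per symbol to say whether it is $f$, a tree piece, or a context piece.
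\item $\beta_2$ runs through all patterns $u$ of size at most $k$ in a fixed order. It gives the number $n_u$ of pieces equal to $u$ in $\lceil\log(n+1)\rceil$ bits.
\item $\beta_3$ lists the pieces in preorder, using one prefix code for trees and another one for contexts. A tree piece $u$ gets $\lceil\log(p/n_u)\rceil$ bits and a context piece $u$ gets $\lceil\log(q/n_u)\rceil$ bits. Such codes exist by Kraft's inequality, and we use the canonical ones.
\end{itemize}
The word $\beta_1$ is self-delimiting, the length of $\beta_2$ is determined by $n$, and both together tell the decoder how to parse $\beta_3$. So $E_*$ is a tree encoder.

There are $O(4^k)=O(n/\log^2n)$ patterns of size at most $k$. Each is determined by a preorder string of at most $2k+1$ bits and the position of $x$. Hence we can count the pieces in a table with $O(k4^k)$ entries, and list the patterns and construct the two codes in time $O(k^24^k)=O(n)$. Moreover, \eqref{eq-shannon} with a uniform $\mu$ gives $|\beta_3|=O((p+q)k)=O(n)$. Thus $E_*$ works in linear time.

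\subsection{The redundancy of the encoder}

\begin{lemma}\label{lem-length}
Let $\lambda$ be positive and submultiplicative, let $t\in\T_n$ with $n\ge2$, and let $k$ be as in \eqref{eq-k}. Let $\Lambda,\Lambda'\ge1$ be upper bounds on the sums of $\lambda$ over $\T_1\cup\dots\cup\T_k$ and over $\C_1\cup\dots\cup\C_k$, respectively. Then
\[
|E_*(t)|+\log\lambda(t)\le\frac nk\,(\log\Lambda+2\log\Lambda')+O(n/\log n),
\]
where the implied constant is absolute.
\end{lemma}

\begin{proof}
Everything before $\beta_3$ has length $O(n/k+4^k\log n)=O(n/\log n)$. Apply \eqref{eq-shannon} to the tree pieces with $\mu=\lambda/\Lambda$ and to the context pieces with $\mu=\lambda/\Lambda'$. With \eqref{eq-product} we get
\begin{align*}
|\beta_3|&\le p+q+p\log\Lambda+q\log\Lambda'-\sum_{u\text{ piece}}\log\lambda(u)\\
&\le p+q+p\log\Lambda+q\log\Lambda'-\log\lambda(t).
\end{align*}
Now insert $p\le n/k$ and $q\le2n/k$.
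\end{proof}

\begin{theorem}\label{thm-upper}
The linear-time encoder $E_*$ has the following properties for every leaf-centric or depth-centric source $\src$.
\begin{enumerate}
\item[(a)] If $\src$ has exponent $c\ge1$ with constant $K$, then
\[
R(E_*,\src,i)\le(6c+4)\cdot\frac{\log\log i}{\log i}+O\Big(\frac1{\log i}\Big),
\]
where the implied constant depends only on $c$ and $K$.
\item[(b)] If $\src$ is dominated by some $\lambda$ with $M_\lambda(j)\le2^{O(g(j))}$ for a gauge $g$, then $R(E_*,\src,i)\le O(g(\log i)/\log i)$.
\item[(c)] If $\src$ is dominated by some $\lambda$ with $M_\lambda(j)\le2^{o(j)}$, then $R(E_*,\src,i)\le o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t\in\F_i$ with $P(t)>0$, and let $n=|t|>i$. We use Lemma~\ref{lem-length} together with $P(t)\le\lambda(t)$.

For (a) we may assume $K\ge1$. Since $\lambda(a)\le K$, Lemma~\ref{lem-treemass} shows that the sum of $\lambda$ over $\T_j$ is at most $K^2j^{c-1}$ for every $j\ge1$. So we can take $\Lambda=K^2k^c$ and $\Lambda'=Kk^{c+1}$, which gives
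\[
\frac{|E_*(t)|+\log P(t)}{n}\le\frac{(3c+2)\log k+4\log K}{k}+O\Big(\frac1{\log n}\Big).
\]
We have $\log k\le\log\log n$ and $1/k=2/\log n+O(\log\log n/\log^2n)$. This proves the bound with $n$ in place of $i$, and the bound is decreasing for large arguments.

For (b) and (c) take $\Lambda=\Lambda'=1+\sum_{j\le k}M_\lambda(j)$. In case (b) we have $\log\Lambda=O(g(k))$. Since $k\le\log n=O(k)$, the redundancy of $t$ is at most $O(g(\log n)/\log n)$, and $g(y)/y$ is nonincreasing. In case (c) we have $\log\Lambda=o(k)$.
\end{proof}

\section{Lower bounds}\label{sec-lower}

In this section we show that Theorem~\ref{thm-upper} cannot be improved. Both constructions obtain their dominating functions from weights on the nodes of selected trees.

\subsection{Weighted trees}

A \emph{weighted tree} is a tree $t$ with a positive weight $w(v)$ on every node such that
\begin{equation}\label{eq-weight}
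w(v)\le w(v_1)\,w(v_2)\qquad\text{whenever $v$ has the children $v_1,v_2$.}
\end{equation}
A node $v$ is an \emph{occurrence} of the pattern $t[v]$ with \emph{value} $w(v)$. If $v'$ is a proper descendant of $v$, then $(v,v')$ is an occurrence of $t[v,v']$ with value $w(v)/w(v')$. In both cases $v$ is the \emph{top} of the occurrence. For a finite set $\W$ of weighted trees and a pattern $u$, let $\lambda_\W(u)$ be the largest value of an occurrence of $u$ in $\W$, or $0$ if there is none. We put $\lambda_\W(x)=1$.

\begin{lemma}\label{lem-weights}
The mapping $\lambda_\W$ is submultiplicative. A pointwise supremum of submultiplicative mappings is submultiplicative if it is finite everywhere.
\end{lemma}

\begin{proof}
If $t[v]=f(t_1,t_2)$, then $w(v)\le\lambda_\W(t_1)\lambda_\W(t_2)$ by \eqref{eq-weight}. If $t[v]=s(t')$ with $s\ne x$, let $v'$ be the node at the position of $x$. Then $w(v)=(w(v)/w(v'))\cdot w(v')\le\lambda_\W(s)\lambda_\W(t')$. The case $s=x$ and the second claim are immediate.
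\end{proof}

\begin{example}\label{ex-comb}
Give weight $1$ to all nodes of all combs. Only $j+2$ patterns of size $j$ occur: the comb of size $j$, and the comb of size $j+1$ with one leaf replaced by $x$. Let $\lambda_{\comb}(u)$ be $1$ for these patterns and $4^{-|u|}$ for all other $u$. By Lemma~\ref{lem-weights} this positive mapping is submultiplicative. Its mass is at most $j+4$.
\end{example}

\subsection{The worst-case redundancy}

Fix $c\ge1$ and a tree encoder $E$. In this subsection all implied constants and all $o(1)$-terms depend only on $c$.

The construction mirrors the upper bound. There, a tree piece costs $c\log k$ bits and a context piece costs $(c+1)\log k$ bits. We attach subtrees, called legs, to a long path. Each leg is slightly too large to be one piece, and each stretch of the path between two legs forms a further context. The weights gain $(2c+1)\log k$ bits per leg and $(c+1)\log k$ bits per stretch, up to lower order terms. The work lies in showing that the mass stays $O(j^c)$.

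Let $\gamma=c+1/2$ and $\phi(j)=(2j)^\gamma4^{-j}$ for $j\ge1$. Since $2(j+j')\le4jj'$, we have
\begin{equation}\label{eq-phi}
\phi(j+j')\le\phi(j)\phi(j').
\end{equation}
Hence the mapping $\lambda_\phi$ with $\lambda_\phi(x)=1$ and $\lambda_\phi(u)=\phi(|u|)$ for patterns $u$ is submultiplicative. By \eqref{eq-catalan} its mass is $O(j^c)$.

\paragraph{Atoms.}
For each large integer $\ell$, called the \emph{level}, let
\[
m=\lceil2^{\sqrt\ell}\rceil,\quad D=\lceil m/\ell\rceil,\quad b=m/\ell^6,\quad H=2m(\ell+2),\quad N_\ell=4^{(\ell-5)m}.
\]
An \emph{atom} is a tree $u$ with $m\le|u|<m+D$. Thus $|u|\le(1+1/\ell)m\le2m$. We draw an atom by choosing its size uniformly and then choosing a tree of this size uniformly. So $u$ has probability $Q(u)=1/(D\cdot|\T_{|u|}|)$. By \eqref{eq-catalan} and $c\ge1$,
\begin{equation}\label{eq-atom}
\frac{Q(u)\,b^c}{\phi(|u|)}=O\Big(\frac{m^{3/2}\,b^c}{D\,m^{c+1/2}}\Big)=O(\ell\cdot(b/m)^c)=O(\ell^{-5}).
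\end{equation}
Conditioning on all atoms but one shows that for all $q\ge1$ and all $j$,
\begin{equation}\label{eq-spread}
\sum_{\substack{u_1,\dots,u_q\text{ atoms}\\|u_1|+\dots+|u_q|=j}}Q(u_1)\cdots Q(u_q)\le\frac1D\le\frac{\ell}{m}.
\end{equation}
The number $m$ grows faster than every power of $\ell$, and the ratio of its values at consecutive levels tends to $1$. So we can fix $\ell_0\ge7$, depending only on $c$, such that for all $\ell\ge\ell_0$ and all atoms $u$ of level $\ell$,
\begin{equation}\label{eq-large}
b\ge1,\qquad Q(u)b^c\le\phi(|u|),\qquad(4m)^{2\gamma/m}\le4^{1/\ell},\qquad N_{\ell-1}\ge H^3.
\end{equation}

\paragraph{The trees of level $\ell$.}
A \emph{leg} is a tree $\langle u_1,\dots,u_\ell\rangle$ made of $\ell$ atoms. Given legs $L_0,L_1,\dots$ and further atoms $z_1,z_1',z_2,z_2',\dots$, we define
\[
S_0=L_0,\qquad S_N=\langle S_{N-1},L_N,z_N,z'_N\rangle,\qquad S_{N,h}=\langle S_N,\underbrace{a,\dots,a}_{h}\rangle.
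\]
The \emph{atoms of} such a tree are those at the positions named in this construction. The last $h$ leaves are \emph{padding leaves}. The inner nodes outside the atoms are \emph{frame nodes}, and the roots of the subtrees $\langle S_{N-1},L_N\rangle$ are \emph{junctions}. Let $Q_N$ be the product of $Q(u)$ over the $\ell+N(\ell+2)$ atoms $u$ of $S_N$.

We first fix the atoms so that $E$ compresses none of these trees well. This use of Kraft's inequality is known as Barron's lemma \cite{Bar85}.

\begin{lemma}\label{lem-choice}
The atoms can be chosen such that for all $1\le N\le N_\ell$ and $0\le h<H$,
\[
|E(S_{N,h})|+\log Q_N\ge-\log(2HN_\ell).
\]
\end{lemma}

\begin{proof}
Draw all atoms independently from $Q$. For fixed $N$ and $h$, the tree $S_{N,h}$ determines its atoms, so $Q_N$ is the probability of obtaining this tree. An outcome $t$ that violates the inequality has probability less than $2^{-|E(t)|}/(2HN_\ell)$. By Kraft's inequality, all such outcomes together have probability at most $1/(2HN_\ell)$. There are only $HN_\ell$ pairs $(N,h)$.
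\end{proof}

We fix such a choice for every level $\ell\ge\ell_0$ and let
\[
\W_\ell=\{S_{N,h}\mid1\le N\le N_\ell,\ 0\le h<H\}.
\]

\paragraph{The weights.}
Let $t\in\W_\ell$. A non-root node $v$ of an atom gets the weight $\phi(|t[v]|)$. Every other node gets the weight
\[
w(v)=4^{-h(v)}\cdot b^{r(v)}\cdot\prod_{u\text{ atom of }t[v]}Q(u).
\]
Here $h(v)$ is the number of padding leaves in $t[v]$, and $r(v)$ is defined as follows. It is $0$ at a padding leaf and $c$ at the root of an atom. At a frame node $v$ with left child $v_1$ it is $r(v_1)+\Delta(v)$, where:
\begin{itemize}
\item In a leg $\langle u_1,\dots,u_\ell\rangle$ we put $\Delta=c$ at the root of $\langle u_1,\dots,u_{\ell-1}\rangle$ and $\Delta=1$ at the root of the leg.
\item At the roots of $\langle S_{N-1},L_N\rangle$, $\langle S_{N-1},L_N,z_N\rangle$, and $S_N$ (for $N\geq1$) we put $\Delta=2c+1$, $\Delta=c$, and $\Delta=1$, respectively.
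\item At all other frame nodes we put $\Delta=0$.
\end{itemize}
The root of a leg has $r=2c+1$. As $c\ge1$, every frame node $v$ with right child $v_2$ therefore satisfies $\Delta(v)\le r(v_2)$. Since $b\ge1$, condition \eqref{eq-weight} holds at the frame nodes. In the atoms it follows from \eqref{eq-phi} and \eqref{eq-large}. So $\W_\ell$ is a set of weighted trees, and the root of $S_{N,h}$ has weight
\begin{equation}\label{eq-root}
4^{-h}\cdot Q_N\cdot b^{(3c+2)N+2c+1}.
\end{equation}

Call an occurrence of a pattern $u$ \emph{harmless} if its value is at most $\phi(|u|)$. Let $\mu_\ell(u)$ be the largest value of an occurrence of $u$ in $\W_\ell$ that is not harmless, or $0$ if there is none. Then $\lambda_{\W_\ell}(u)\le\lambda_\phi(u)+\mu_\ell(u)$.

\begin{lemma}\label{lem-mass}
For all $\ell\ge\ell_0$ and $j\ge1$ we have $\sum_{u\in\T_j\cup\C_j}\mu_\ell(u)=O(j^c/\ell^2)$. Moreover, the root of every tree in $\W_\ell$ has weight less than $1$.
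\end{lemma}

\begin{proof}
By \eqref{eq-phi} and \eqref{eq-large}, an occurrence whose top lies in an atom is harmless. So is a padding leaf. It remains to consider occurrences $v$ or $(v,v')$ of patterns of size $j$ in a tree $t\in\W_\ell$, where $v$ is a frame node. Such an occurrence \emph{contains} an atom if the atom lies in $t[v]$ and, in the case of a context, shares no node with $t[v']$. We distinguish four cases and bound the contribution of each to the sum.

\medskip\noindent
\emph{Case 1: the occurrence contains at least $\ell-3$ atoms.} Then $j\ge(\ell-3)m$. Starting at $v$, apply \eqref{eq-weight} repeatedly, and stop at $v'$, at the roots of atoms, and at padding leaves. This bounds the value by a product. It has a factor $1/4$ for each padding leaf of the pattern and a factor for each contained atom. If $v'$ is a non-root node of an atom with root $v''$, it has one more factor $w(v'')/w(v')$. There are at most $j/m+1\le2j/m$ factors of the last two kinds. Each of them is the value of a harmless occurrence of some size $j'\le2m$, and is hence at most $(4m)^\gamma4^{-j'}$. The sizes belonging to all factors sum to $j$. By \eqref{eq-large}, the value is at most
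\[
4^{-j}(4m)^{2\gamma j/m}\le4^{-j(1-1/\ell)}\le4^{-(\ell-4)m}.
\]
Applied to the root of $t$, this proves the second claim of the lemma.

Next we count the patterns. Every subtree of a tree in $\W_\ell$ is a subtree of $S_{N_\ell}$ or belongs to $\W_\ell$. As $|S_{N_\ell}|\le(N_\ell+1)H$, there are $O(HN_\ell)$ possibilities for $t[v]$. For a given $t[v]$, at most $j+1$ nodes $v'$ satisfy $|t[v,v']|=j$ (this count is also used in \cite[Lemma~3]{HLS19}). Indeed, their subtrees have equal size and are thus disjoint, so the context of one of them includes all the others. Altogether Case~1 contributes
\[
O(jHN_\ell)\cdot4^{-(\ell-4)m}=O(jH4^{-m})=O(j/\ell^2).
\]

In the remaining cases the occurrence contains at most $\ell-4$ atoms.

\medskip\noindent
\emph{Case 2: the pattern is a tree.} It does not include a whole leg, so it has the form $\langle u_1,\dots,u_q\rangle$ with atoms $u_1,\dots,u_q$ and $q\le\ell-4$. Its value is $b^cQ(u_1)\cdots Q(u_q)$, and $j\ge m$. Summing over all $q$ and all possible atoms, \eqref{eq-spread} bounds the contribution by $\ell^2b^c/m\le j^c/\ell^2$.

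\medskip\noindent
\emph{Case 3: the pattern is a context and $v'$ is a frame node.} Both children of a junction have a whole leg in their subtrees. So there is no junction on the path from $v$ to the parent of $v'$. Only junctions have a frame node as their right child, and hence the path from $v$ to $v'$ always goes left. Along such a path without junctions the numbers $\Delta$ sum to at most $c+1$, which gives $r(v)-r(v')\le c+1$. The pattern has the form $\langle x,u_1,\dots,u_q,a,\dots,a\rangle$ with $q\le\ell-4$ atoms and some number $h'$ of padding leaves. If $q=0$, the value is $4^{-j}$ and the occurrence is harmless. Otherwise $j\ge m$ and the value is at most $4^{-h'}b^{c+1}Q(u_1)\cdots Q(u_q)$. By \eqref{eq-spread} the contribution is at most
\[
\sum_{h'\ge0}4^{-h'}\cdot\ell\cdot b^{c+1}\cdot\frac\ell m\le2\ell^2b^c=O(j^c/\ell^2).
\]

\medskip\noindent
\emph{Case 4: the pattern is a context and $v'$ is not a frame node.} Then $t[v]$ has at most $\ell-3$ atoms. So $t[v]=\langle u_1,\dots,u_q\rangle$ with $2\le q\le\ell-3$ and $r(v)=c$. The node $v'$ lies in one of the atoms, say $u_y=s(t[v'])$ with $s\in\C$. The pattern is $\langle u_1,\dots,u_{y-1},s,u_{y+1},\dots,u_q\rangle$, and again $j\ge m$. The value is
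\[
\theta\cdot\prod_{y'\ne y}Q(u_{y'}),\qquad\text{where }\theta=\frac{Q(u_y)\,b^c}{w(v')}.
\]
If $s=x$, then $\theta=1$. Otherwise \eqref{eq-atom} and \eqref{eq-phi} give
\[
\theta=\frac{Q(u_y)\,b^c}{\phi(|u_y|)}\cdot\frac{\phi(|u_y|)}{\phi(|t[v']|)}\le O(\ell^{-5})\cdot\phi(|s|).
\]
These bounds on $\theta$ depend only on $s$. Since $\lambda_\phi$ has mass $O(m^c)$ at each size up to $2m$, their sum over all $s$ with $|s|\le2m$ is $1+O(\ell^{-5}m^{c+1})=O(\ell^{-5}m^{c+1})$. For fixed $q$, $y$, and $s$, we apply \eqref{eq-spread} to the other $q-1\ge1$ atoms, whose total size is $j-|s|$. There are at most $\ell^2$ pairs $(q,y)$. So the contribution is at most
\[
\ell^2\cdot O(\ell^{-5}m^{c+1})\cdot\frac\ell m=O(j^c/\ell^2).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm-lower}
For every $c\ge1$ there is a constant $K_c$ with the following property. For every tree encoder $E$ there are a leaf-centric source and a depth-centric source, both of exponent $c$ with constant $K_c$, such that each of these sources $\src$ satisfies
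\[
R(E,\src,i)\ge(6c+4-o(1))\cdot\frac{\log\log i}{\log i}\qquad(i\to\infty).
\]
The $o(1)$-term does not depend on $E$.
\end{theorem}

\begin{proof}
Let $\lambda$ be the pointwise supremum of $\lambda_{\comb}$ and all $\lambda_{\W_\ell}$ with $\ell\ge\ell_0$. On patterns we have $\lambda\le\lambda_{\comb}+\lambda_\phi+\sum_\ell\mu_\ell$. Since $\sum_\ell\ell^{-2}$ converges and $c\ge1$, Example~\ref{ex-comb} and Lemma~\ref{lem-mass} give $M_\lambda(j)\le K_cj^c$ for a suitable $K_c$. In particular $\lambda$ is finite. It is positive, and it is submultiplicative by Lemma~\ref{lem-weights}.

Put $\iota(t)=|t|-1$ in the leaf-centric case and $\iota(t)=d(t)$ in the depth-centric case, so that $t\in\F_{\iota(t)}$. Passing from $S_N$ to $S_{N+1}$ adds at most $H$ inner nodes. In both cases we therefore have
\[
0<\iota(S_0)<H,\qquad1\le\iota(S_{N+1})-\iota(S_N)\le H,\qquad\iota(S_{N,h})=\iota(S_N)+h.
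\]
Let $i>N_{\ell_0}$, and consider the level $\ell$ with $N_{\ell-1}<i\le N_\ell$. Then $\iota(S_0)<i<\iota(S_{N_\ell})$. Let $N<N_\ell$ be maximal with $\iota(S_N)\le i$, and let $h=i-\iota(S_N)<H$. From $H^3<i<\iota(S_{N+1})<(N+2)H$ we get $N>H^2-2$. Hence $t_i=S_{N,h}$ belongs to $\W_\ell\cap\F_i$. It is not a comb.

We define $P(t_i)$ as the weight of the root of $t_i$, which is less than $1$ by Lemma~\ref{lem-mass}. The comb in $\F_i$ gets probability $1-P(t_i)$, and all other trees in $\F_i$ get probability $0$. For $i\le N_{\ell_0}$ the comb gets probability $1$. This defines a source $\src$ that is dominated by $\lambda$.

Now let $i\to\infty$. Then $\ell\to\infty$, $H=o(N)$, $\log(2HN_\ell)=O(H)$, and $\log b\sim\log m$. Lemma~\ref{lem-choice} and \eqref{eq-root} yield
\[
|E(t_i)|+\log P(t_i)\ge(3c+2)N\log b-O(H)=(3c+2-o(1))\,N\log m.
\]
On the other hand,
\[
|t_i|\le(N+1)(\ell+2)(1+1/\ell)m+H=(1+o(1))\,N\ell m.
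\]
Thus $R(E,\src,i)\ge(3c+2-o(1))\log m/(\ell m)$. Both $\log N_{\ell-1}$ and $\log N_\ell$ are asymptotic to $2\ell m$. Hence $\log i\sim2\ell m$, and $\log\log i\sim\log m$ because $\log\ell=o(\log m)$. The theorem follows.
\end{proof}

Theorems~\ref{thm-upper} and \ref{thm-lower} together determine the minimax redundancy:

\begin{corollary}\label{cor-minimax}
Let $c\ge1$ and $K\ge K_c$. Let $\src$ range over all leaf-centric sources, or over all depth-centric sources, that have exponent $c$ with constant $K$. Then
\[
\inf_E\,\sup_{\src}\,R(E,\src,i)=(6c+4+o(1))\cdot\frac{\log\log i}{\log i},
\]
and the linear-time encoder $E_*$ attains this bound.
\end{corollary}

\subsection{The average redundancy}

The next result does not rely on improbable trees. We choose a source at random and bound the entropy of the resulting mixture, which is the classical method for lower bounds in universal coding \cite{Dav73}.

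\begin{theorem}\label{thm-average}
Let $g$ be a gauge and $E$ a tree encoder. There are a leaf-centric source and a depth-centric source, both dominated by some $\lambda$ with $M_\lambda(j)=O(j^32^{g(j)})$, such that each of these sources $\src$ satisfies
\[
\overline R(E,\src,i)\ge\frac{g(\log i)}{17\log i}\qquad\text{for infinitely many }i.
\]
\end{theorem}

\begin{proof}
We represent binary words by trees, putting $\cat(\varepsilon)=f(a,a)$, $\cat(y0)=f(\cat(y),a)$, and $\cat(y1)=f(a,\cat(y))$. This mapping is injective. The tree $\cat(y)$ has size $|y|+2$ and depth $|y|+1$, so it lies in $\F_{|y|+1}$ for both kinds of sources.

Let $k$ range over the sufficiently large multiples of $4$, and put $r=\lfloor g(k)/4\rfloor\le k/4$ and $N=2^{k/4}$. Choose a set $A\subseteq\{0,1\}^k$ of cardinality $2^{k-r}$ uniformly at random. Let $Y$ be the concatenation of $N$ independent uniform elements of $A$. Two of these blocks coincide with probability at most $N^2/|A|\le2^{-k/4}$. Conditioned on all blocks being different, $Y$ is by symmetry uniform on a set of at least $(2^k-N)^N\ge2^{(k-1)N}$ words. So the entropy of $Y$ is at least $(1-2^{-k/4})(k-1)N\ge(k-2)N$, and this is a lower bound on the expected length of $E(\cat(Y))$. We can therefore fix a set $A_k$ such that $|E(\cat(y))|$ has average at least $(k-2)N$ over $y\in A_k^N$.

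For $i=kN+1$ let $P$ be uniform on $\cat(A_k^N)\subseteq\F_i$. For all other $i$ let the comb in $\F_i$ have probability $1$. If $i=kN+1$ is large, then $k/4\le\log i\le k$, and thus
\[
\overline R(E,\src,i)\ge\frac{(r-2)N}{kN+2}=(1-o(1))\frac{g(k)}{4k}\ge\frac{g(\log i)}{17\log i}.
\]

It remains to dominate $P$. Let $\rho_k=2^{r/k-1}<1$. In each tree of $\cat(A_k^N)$, give weight $1$ to the leaves and weight $\rho_k^{|z|}$ to the root of each subtree $\cat(z)$. Then \eqref{eq-weight} holds, and the root has weight $\rho_k^{kN}=|A_k|^{-N}$, which is the probability of the tree. Let $\lambda$ be the supremum of $\lambda_{\comb}$ and the mappings $\lambda_{\cat(A_k^N)}$. By Lemma~\ref{lem-weights} it suffices to bound its mass.

For a word $z$, let $\nu(z)$ be the supremum of $\rho_k^{|z|}$ over all $k$ such that $z$ is a factor of a word in $A_k^N$, or $0$ if there is no such $k$. We bound the sum of $\nu(z)$ over the words of length $j\ge1$. For $k\ge j$ we have $rj/k\le g(j)$ and hence $\rho_k^j\le2^{g(j)-j}$. So these $k$ together contribute at most $2^{g(j)}$. For $k<j$, a factor of length $j$ starts at one of $k$ offsets within a block and covers at least $j/k-2$ whole blocks. There are thus at most $k2^{j-r(j/k-2)}$ such factors, and they contribute at most $k2^{2r}\le j2^{g(j)}$. In total,
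\[
\sum_{|z|=j}\nu(z)\le(j^2+1)2^{g(j)}.
\]
Apart from the leaf $a$, a pattern of size $j$ that occurs in one of our weighted trees is of one of three kinds. It is a tree $\cat(z)$ with $|z|=j-2$; or it is a context between two inner nodes, described by a word $z$ of length $j$; or it is a tree $\cat(z)$ with $|z|=j-1$ in which one of the $j+1$ leaves is replaced by $x$. In each case the value of the occurrence is at most $\nu(z)$. Hence $M_\lambda(j)=O(j^32^{g(j)})$.
\end{proof}

Since $O(j^32^{g(j)})\le2^{O(g(j))}$, the order in Theorem~\ref{thm-upper}(b) is optimal for every gauge. The gauge $\log(y+1)$ gives sources with exponent $4$, so the strong domination property does not allow the rate $O(1/\log i)$ even on average. The gauges $\delta y$ with small $\delta>0$ show that in Theorem~\ref{thm-upper}(c) the bound $2^{o(j)}$ cannot be replaced by $O(2^{\epsilon j})$ for any fixed $\epsilon>0$, whichever encoder is used.

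\section{Monotone sources}\label{sec-monotone}

We turn to the concrete sources of \cite{ZYK14,HL17}. The \emph{split} of an inner node $v$ with $t[v]=f(t_1,t_2)$ is $(|t_1|,|t_2|)$ in the leaf-centric case and $(d(t_1),d(t_2))$ in the depth-centric case. Let $\sigma$ assign a nonnegative number to every possible split. In the leaf-centric case we require that $\sigma$ sums to $1$ over the splits with any given sum, and in the depth-centric case over the splits with any given maximum. Let $P_\sigma(t)$ be the product of $\sigma$ over the splits of all inner nodes of $t$. This defines a source. It is \emph{monotone} if $\sigma$ is nonincreasing in both arguments.

\begin{theorem}\label{thm-monotone}
There is a polynomial-time tree encoder $E$ such that every monotone leaf-centric or depth-centric source $\src$ satisfies $R(E,\src,i)\le O(i^{-1/3}\log i)$. The implied constant is absolute.
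\end{theorem}

\begin{proof}
We describe one code for each of the two cases. The encoder takes the shorter code word and announces its choice with one bit.

Let $t\in\T_n$ with $n\ge2$, and let $I=\lceil n^{1/3}\rceil$. Call an inner node \emph{exceptional} if both entries of its split are greater than $I$ (leaf-centric case) or at least $I$ (depth-centric case). In either case both children have subtrees of size greater than $I$. So an exceptional node is a fork in the sense of the proof of Lemma~\ref{lem-cut} with $k=I$, and there are at most $n/I$ of them.

For every other inner node $v$ we define a \emph{reduced split}. In the leaf-centric case, if the sum of the split exceeds $2I+1$, we lower the larger entry until the sum is $2I+1$. In the depth-centric case, if the larger entry exceeds $I$, we lower it to $I$. Otherwise the split is unchanged. A lowered entry remains strictly larger than the other entry. Hence the split can be recovered from the reduced split and the size (respectively, depth) of $t[v]$. The \emph{class} of $v$ is the sum (respectively, maximum) of its reduced split. It equals $\min\{|t[v]|,2I+1\}$ (respectively, $\min\{d(t[v])-1,I\}$). There are $O(I)$ classes, each with $O(I)$ possible reduced splits.

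The code word gives $n$ in a self-delimiting form, then $d(t)$, the number of exceptional nodes, and their preorder numbers and splits. Next, for each class, it describes the sequence of reduced splits of this class, taken in preorder, by enumerative coding \cite{Cov73}: it gives the frequencies of the reduced splits, followed by the rank of the sequence among all sequences with these frequencies. This takes polynomial time. The decoder rebuilds $t$ in preorder. At each node it knows the size (respectively, depth) of the subtree and hence the class.

Everything except the ranks takes $O((n/I+I^2)\log n)$ bits. Suppose that $P_\sigma(t)>0$. By monotonicity, reducing a split does not decrease $\sigma$. Fix a class, and let $\pi>0$ be the product of $\sigma$ over its sequence of reduced splits. All sequences with the same frequencies have the same product, and $\sigma$ sums to at most $1$ over the reduced splits of the class. So there are at most $1/\pi$ such sequences, and the rank takes at most $1-\log\pi$ bits. Since $\sigma\le1$ at the exceptional nodes, the product of the numbers $\pi$ over all classes is at least $P_\sigma(t)$. We obtain
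\[
|E(t)|+\log P_\sigma(t)\le O(n^{2/3}\log n).
\]
The theorem follows, because $n>i$ for $t\in\F_i$.
\end{proof}

With one more bit to choose between this encoder and $E_*$, a single polynomial-time encoder satisfies the redundancy bounds of both Theorem~\ref{thm-upper} and Theorem~\ref{thm-monotone}.

\section{Future research}

Corollary~\ref{cor-minimax} gives the leading constant for the worst-case redundancy. For the average redundancy this constant remains open, and it may be smaller than $6c+4$. Our lower bound also does not cover depth-centric sources with an exponent below $1$. Finally, we have no matching lower bound for Theorem~\ref{thm-monotone}, and it would be interesting to find the optimal polynomial rate for monotone sources.

\end{document}
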